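# Optimal Scaling of Metropolis Algorithms for Every Log-Concave Target

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a few directions of the target are much narrower than the others, the acceptance rate 0.234 ceases to be optimal for random walk Metropolis algorithms, and the optimal rate may tend to 0. We determine the convergence time from a warm start for every log-concave target and every proposal scaling, up to universal constants in the time and in the scaling. No independence, smoothness or lower bound on the acceptance rate is assumed. In dimension at least 3, the speed measure (proposal variance times acceptance rate) has a unique maximizer, and this maximizer is optimal up to a universal factor. No fixed acceptance rate has this property. We also determine the gain from $N$ simultaneous proposals, which ranges from $\log N$ to $N$ according to the target. When the effective dimension diverges, we identify the speed-maximizing scaling exactly by an entropy equation.

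## 1 Introduction

Optimal scaling theory asks how large the steps of a random walk Metropolis (RWM) algorithm should be. For smooth targets with *iid* components, Roberts, Gelman and Gilks [22] obtained a diffusion limit whose speed is the proposal variance times the acceptance rate. Maximizing this speed gives the rate 0.234. Later work covers elliptically symmetric targets [23], discontinuous product targets [19] and certain smooth dependent targets [25].

Bédard [3] showed that finitely many narrow components change the answer. For her product targets the optimal acceptance rate depends on those components. When they are narrow enough, the limiting speed can be unbounded and the optimization problem is ill-posed. Beskos, Roberts, Thiery and Pillai [5] studied related limits on ridged densities in fixed dimension. These results leave two questions. Does the speed measure still describe the efficiency of the algorithm when there is no product structure and no diffusion limit? How fast is the algorithm when almost every proposal is rejected?

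We answer both questions for all log-concave targets. Let $a(\sigma)$ be the acceptance rate at scaling $\sigma$, and let $C_P$ be the Poincaré constant of the target. We prove that RWM converges in order $C_P/(\sigma^2a(\sigma))$ steps for every $\sigma$ up to the maximizer of $\sigma^2a(\sigma)$, and that no larger scaling improves on this optimum by more than a universal factor. This is the case $N=1$ of a two-sided bound for algorithms with $N$ proposals.

The closest non-asymptotic results are the following. The bounds in [1], [16] and [20] take steps small enough to keep the acceptance probability bounded below, under assumptions on the potential. Kannan, Lovász and Simonovits [14] count the steps of the ball walk on a convex body through its average acceptance rate, but their estimate concerns the chain of accepted moves, which has a different stationary law. For multiple proposals, [4] treats *iid* targets. Pozza and Zanella [21] prove that the gain is at most linear in $N$, and at most polylogarithmic for well-conditioned targets. To our knowledge, no earlier result gives matching bounds for each log-concave target.

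The main difficulty is that a small average acceptance rate could come entirely from atypical states. We exclude this with a concentration inequality in which the dimension is replaced by the number of directions narrower than the proposal.

Sections 2 and 3 describe the targets and the algorithms. The results are stated in Section 4, illustrated in Section 5 and extended in Section 6. Section 7 proves them from the lemmas of Sections 8 and 9, and Section 10 discusses their limits.

## 2 The Target Distribution

The target is a probability density $\pi=e^{-V}$ on $\mathbf R^d$, where $V:\mathbf R^d\to(-\infty,\infty]$ is convex. Its Poincaré constant $C_P$ is the smallest number such that $\mathrm{Var}_\pi f\le C_P\,\mathrm E_\pi|\nabla f|^2$ for all Lipschitz $f$. It is finite [6], and it is the relaxation time of the Langevin diffusion.

The letters $c$ and $C$ denote positive universal constants that may change from line to line. We write $\asymp$ for equality up to such constants, and $Z$ for a standard normal vector. We use the following known results.

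**(F1)** Marginals and convolutions of log-concave functions are log-concave [8].

**(F2)** For a smooth density $e^{-U}$ with $\nabla^2U\succ0$, we have $\mathrm{Var}f\le \mathrm E\langle(\nabla^2U)^{-1}\nabla f,\nabla f\rangle$ [8]. If a law has a log-concave density with respect to $N(y,s^2I)$, then every 1-Lipschitz $f$ satisfies $\mathrm{Var}f\le s^2$ and $\mathrm Ee^{t(f-\mathrm Ef)}\le e^{t^2s^2/2}$ [2].

**(F3)** Some 1-Lipschitz function $u$ satisfies $\mathrm E_\pi|u-\mathrm E_\pi u|\ge c\sqrt{C_P}$ [18].

**(F4)** If $g$ is even and log-concave, then $t\mapsto\log \mathrm Eg(e^tZ)$ is concave. This is the functional form of the B-theorem ([10], [11]).

**(F5)** A log-concave density $r$ on the line, with distribution function $F$ and standard deviation $D$, satisfies $c\min(F,1-F)/D\le r\le1/D$ [6]. A log-concave random vector $\xi$ satisfies $\mathrm E|\xi|^2\le C(\mathrm E|\xi|)^2$ [7].

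**(F6)** (Klartag [15], Theorems 1.4 and 1.5.) Let $p$ be a smooth positive log-concave density. Let $\psi$ be bounded and almost everywhere nonzero, with $\int\psi p=0$. Then there are a 1-Lipschitz function $\vartheta$ and a partition of $\mathbf R^d$, up to a null set, into open and possibly unbounded segments called needles. On each needle, $\vartheta$ is an arclength parameter. On almost every needle, the conditional law of $p$ has a log-concave density and gives $\psi$ mean zero. The conditional laws of any other smooth positive log-concave density on the same needles are also log-concave. (For $d=1$, take the single needle $\mathbf R$.)

## 3 Algorithm and Proposal Scaling

Let $\varphi_\sigma$ be the density of $N(0,\sigma^2I)$, and put $s=\sigma/\sqrt2$ throughout. The RWM kernel $P_{\sigma,1}$ proposes $x+\sigma Z$ and accepts with probability $1\wedge\pi(x+\sigma Z)/\pi(x)$. Its average acceptance rate is
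$$a(\sigma)=\mathrm Eg(\sigma Z),\qquad g(v)=\int\pi(x)\wedge\pi(x+v)\,dx .$$
We also use the larger quantity
$$\rho(\sigma)=\mathrm Eh(\sigma Z),\qquad h(v)=\int\sqrt{\pi(x)\pi(x+v)}\,dx .$$
The functions $g\le h\le1$ are even, integrable and log-concave. By (F4), the functions
$$\beta_a(\sigma)=-\sigma a'(\sigma)/a(\sigma),\qquad\beta_\rho(\sigma)=-\sigma\rho'(\sigma)/\rho(\sigma)$$
are nondecreasing. They are also nonnegative.

For $N\ge2$, let $P_{\sigma,N}$ be Tjelmeland's algorithm [24]. From $X_0=x$ it draws a centre $Y\sim N(x,s^2I)$, and then independent proposals $X_1,\dots,X_N\sim N(Y,s^2I)$. It moves to $X_i$, $0\le i\le N$, with probability proportional to $\pi(X_i)$. Each proposal has marginal law $N(x,\sigma^2I)$.

We measure the efficiency of a kernel $P$ by
$$T(\varepsilon)=\min\left\{n:\ \|P^nf-\mathrm E_\pi f\|_{L^2(\pi)}\le\varepsilon\ \text{ whenever }|f|\le1\right\}.$$
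If $P$ is reversible and the initial density is at most $B\pi$, then the total variation error after $T(\varepsilon)$ steps is at most $B\varepsilon$.

Let $X\sim\pi$ and $Y=X+sZ$, so that $Y$ has density $p=\pi*\varphi_s$. The law of $X$ given $Y=y$ is
$$\mu_y(dx)=w(x,y)\,\varphi_s(x-y)\,dx,\qquad w(x,y)=\pi(x)/p(y).$$
Let $q(x,x')$ be the stationary density of moves from $x$ to $x'\ne x$. The Dirichlet form is $\mathcal E(f)=\frac12\iint(f(x)-f(x'))^2q$. For $N\ge2$,
$$q(x,x')=N\int\varphi_s(x-y)\varphi_s(x'-y)\,\mathrm E\left[\frac{\pi(x)\pi(x')}{\pi(x)+\pi(x')+\sum_{i=2}^N\pi(y+sZ_i)}\right]dy .$$
Dropping the sum gives (1) below, and Jensen's inequality gives (2):
$$q(x,x')\le N\,(\pi(x)\wedge\pi(x'))\,\varphi_\sigma(x-x'),\tag{1}$$
$$q(x,x')\,dx\,dx'\ge\int\frac{N}{N+w(x,y)+w(x',y)}\,\mu_y(dx)\mu_y(dx')\,p(y)\,dy .\tag{2}$$
Both also hold for $N=1$, where (1) is an equality. Moreover,
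$$(\pi(x)\wedge\pi(x'))\,\varphi_\sigma(x-x')=\int_0^\infty\!\!\int \mathbf 1_{\pi(x)>t}\,\varphi_s(x-y)\,\mathbf 1_{\pi(x')>t}\,\varphi_s(x'-y)\,dy\,dt .\tag{3}$$
Thus (3) is $a(\sigma)$ times a mixture of product laws $\nu\otimes\nu$, where each $\nu$ is $N(y,s^2I)$ conditioned on a convex set.

All these kernels are reversible and positive semidefinite. For $N=1$, this follows from (3). For $N\ge2$, store the current state at a uniformly chosen index $J$. The joint density is then proportional to $\pi(x_J)\prod_i\varphi_s(x_i-y)$, and a step resamples $J$. Hence $Pf(X)=\mathrm E[\mathrm E[f(X)\mid\mathcal G]\mid X]$, where $\mathcal G$ is generated by $Y$ and the $N+1$ points.

## 4 Optimal Scaling Results

**Theorem 1.** *There are universal constants $c,C,\varepsilon_0>0$ and $C_0>1$ such that, for every log-concave target, every $\sigma>0$, every $N\ge1$ and every $\varepsilon\le\varepsilon_0$, the kernel $P_{\sigma,N}$ satisfies*
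$$c\left(1+\frac{C_P}{\sigma^2}\right)\left(1+\frac1{Na(\sigma)}\right)\le T(\varepsilon)\le C\left(1+\frac{C_P}{\sigma^2}\right)\left(\log\frac1\varepsilon+\frac{\varepsilon^{-6}}{Na(C_0\sigma)}\right).$$
*Both bounds also hold with $\rho$ in place of $a$.*

The dimension does not appear, and both sides are linear in the reciprocal of the acceptance rate. From now on, $T_{\sigma,N}$ denotes $T(\varepsilon_0)$.

**Theorem 2.** *Let $d\ge3$. The speed measure $\upsilon(\sigma)=\sigma^2a(\sigma)$ is log-concave in $\log\sigma$ and has a unique maximizer $\hat\sigma$. This maximizer is characterized by*
$$\mathrm E\left[\,|Z|^2\ \middle|\ X+\hat\sigma Z\text{ is accepted}\right]=d-2 .\tag{4}$$
*The RWM algorithm satisfies*
$$T_{\sigma,1}\asymp\frac{C_P}{\upsilon(\sigma)}\quad\text{for all }\sigma\le\hat\sigma,\qquad\text{and}\qquad T_{\hat\sigma,1}\le C\inf_{\sigma>0}T_{\sigma,1}.$$

Thus the criterion of [3] is valid up to a universal factor for every log-concave target, and its maximization is always well-posed. Like the 0.234 rule, equation (4) involves only the output of the algorithm. Section 5 shows that every fixed acceptance rate can lose an unbounded factor.

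**Corollary 3.** *Let $\upsilon_N=\sup_\sigma\min(\sigma^2,C_P)\min(1,Na(\sigma))$. Then*
$$\inf_{\sigma>0}T_{\sigma,N}\asymp C_P/\upsilon_N,$$
*and the same holds with $\rho$ in place of $a$. If $d\ge3$ and $\log N\le d$, then*
$$c\,(1+\log N)\,\upsilon_1\le\upsilon_N\le N\upsilon_1 .$$

With many proposals, the speed measure can be maximized exactly. Let $a_N(\sigma)$ be the stationary probability that $P_{\sigma,N}$ moves. Writing $H$ for differential entropy, put
$$\mathcal I(\sigma)=H(X+\sigma Z/\sqrt2)-H(X),\qquad k(\sigma)=\sigma\,\mathcal I'(\sigma).$$
We call $k(\sigma)$ the effective dimension. As Section 5 illustrates, it counts the directions narrower than $\sigma$.

**Theorem 4.** *Consider any sequence of log-concave targets and integers $N\ge2$. Let $\sigma_N$ solve*
$$\mathcal I(\sigma_N)=\log N,$$
*and suppose that $k(\sigma_N)\to\infty$. Then, for each $\eta\in(0,1)$,*
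$$\inf_{\sigma\le(1-\eta)\sigma_N}a_N(\sigma)\to1,\qquad\sup_{\sigma\ge(1+\eta)\sigma_N}\frac{\sigma^2a_N(\sigma)}{\sigma_N^2}\to0 .$$
*Hence every maximizer of $\sigma^2a_N(\sigma)$ equals $(1+o(1))\sigma_N$, and its acceptance rate tends to 1.*

## 5 Normal Case

For a normal target whose covariance has eigenvalues $\theta_j^{-2}$,
$$C_P=\max_j\theta_j^{-2},\qquad\rho(\sigma)=\prod_j\left(1+\frac{\sigma^2\theta_j^2}4\right)^{-1/2},\qquad k(\sigma)=\sum_j\frac{\sigma^2\theta_j^2}{2+\sigma^2\theta_j^2}.$$
For the standard normal target and $\log N\le d$, the optimal time is therefore of order $d/(1+\log N)$. Here $\sigma_N^2=2(N^{2/d}-1)$.

Now suppose that $b\le d/2$ eigenvalues equal $\tau^2\le1/d$ and that the others equal 1. With constants depending only on $b$,
$$\rho(\sigma)\asymp\min(1,\tau/\sigma)^b\,(1+\sigma^2/4)^{-(d-b)/2}.$$
For $N\le(\tau\sqrt d)^{-b}$, Corollary 3 gives
$$\inf_\sigma T_{\sigma,N}\asymp\begin{cases}\sqrt d/(N\tau),&b=1,\\ \tau^{-2}N^{-2/b},&b\ge2.\end{cases}$$
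The gain from $N$ proposals is thus linear when $b\le2$, and of order $N^{2/b}$ otherwise. It continues until the time reaches order $d$. Both extremes in Corollary 3 are attained.

Section 6 of [3] considers the variances $(d^{-2},1,\dots,1)$, for which the limiting optimization problem is ill-posed. Here the optimal RWM algorithm has $\hat\sigma^2\asymp1/d$, accepts a proportion of order $d^{-1/2}$ of its proposals, and converges in order $d^{3/2}$ steps. Tuning to a fixed rate $a_0$ forces $\sigma\le2/(a_0d)$, because $a\le\rho$. It therefore requires at least $c\,a_0d^2$ steps.

## 6 Inhomogeneous Proposal Scalings and Extensions

Log-concavity is preserved by linear maps. All our results therefore apply to proposals $N(x,\sigma^2\Sigma)$, with $C_P$ replaced by the Poincaré constant of $\Sigma^{-1/2}X$.

Hard constraints are covered as well. On $[0,1]^d$ we have $a(\sigma)=(\mathrm E(1-\sigma|Z_1|)_+)^d$, so $-\log a(\sigma)\asymp\sigma d$ for $\sigma\le1$. The optimal time is then of order $d^2/(1+\log N)^2$ for $\log N\le d$.

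Other ways of using $N$ proposals cannot do much better than $P_{\sigma,N}$.

**Theorem 5.** *Consider a $\pi$-reversible algorithm that either stays at $x$ or moves to one of $N$ proposals, each with marginal law $N(x,\sigma^2I)$. Whatever the value of $\sigma$, the dependence among the proposals and the selection rule,*
$$T(\varepsilon_0)\ge\frac{c\,C_P}{\upsilon_N\,(1+\log N)}.$$

## 7 Proofs of the Theorems

### 7.1 Proof of Theorem 1

Since $a\le\rho$, it suffices to prove the lower bound with $a$ and the upper bound with $\rho$.

*Lower bound.* Take $u$ from (F3), centre it and divide it by $\sqrt{C_P}$. Then $\mathrm Eu^2\le1$ and $\mathrm E|u|\ge c_1$ for a universal $c_1>0$. Let $R=4/c_1$, and let $f$ be $u/R$ truncated to $[-1,1]$. Since $\mathrm E|u-Rf|\le1/R$, we have $\mathrm E|Rf-\mathrm E Rf|\ge c_1/2$. Thus $f$ is $(C/\sqrt{C_P})$-Lipschitz and $\mathrm{Var}f\ge2\varepsilon_0$, for a universal $\varepsilon_0\in(0,1/2]$.

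Put $\bar f=f-\mathrm Ef$. Since $1-x^n\le n(1-x)$ on $[-1,1]$, every reversible kernel satisfies $\langle\bar f,P^n\bar f\rangle\ge\mathrm{Var}f-n\mathcal E(f)$. As $\|\bar f\|_2\le1$, it follows that
$$T(\varepsilon_0)\ge\varepsilon_0/\mathcal E(f).\tag{5}$$

By (1), the probability of moving is at most $\min(1,Na)$, so $\mathcal E(f)\le2\min(1,Na)$. By (1), (3) and (F2), we have $\mathcal E(f)\le CNa\,\sigma^2/C_P$. For $N\ge2$ we also have
$$\mathcal E(f)=\mathrm E\,\mathrm{Var}(f(X)\mid\mathcal G)\le\mathrm E\,\mathrm{Var}(f(X)\mid Y)\le C\sigma^2/C_P .$$
Hence $\mathcal E(f)\le C\min(1,\sigma^2/C_P)\min(1,Na)$ for all $N$, and (5) gives the lower bound.

*Upper bound.* Put $\gamma=\sigma^2/(\sigma^2+C_P)$ and $\rho_0=\rho(C_0\sigma)$. For $L>0$, let $Q_L$ be the measure on the right of (2) with $N$ replaced by $L$. It is symmetric, its marginals are at most $\pi$, and (2) implies
$$q\,dx\,dx'\ge\min(1,N/L)\,Q_L .\tag{6}$$
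We apply Cheeger's argument to $Q_L$ rather than to $q$, so that the factor $N/L$ is not squared.

Let $|f|\le1$ and $v=\mathrm{Var}f>0$. Set $\delta=v/16$ and $L=C_2\delta^{-3}/\rho_0$. By Lemma 8,
$$Q_L(A\times A^c)\ge c\sqrt\gamma\,(\pi(A)-\delta)\qquad\text{whenever }\pi(A)\le1/2 .$$
Let $F$ be $f$ minus a median. Integrating this bound over the sets $\{F_\pm^2>t\}$, $0<t<4$, gives
$$\sum_\pm\iint|F_\pm^2(x)-F_\pm^2(x')|\,dQ_L\ge2c\sqrt\gamma\,(\mathrm EF^2-8\delta)\ge c\sqrt\gamma\,\mathrm EF^2 .$$
The sum of the two integrands is at most $|f(x)-f(x')|\,(|F(x)|+|F(x')|)$. The Cauchy–Schwarz inequality therefore yields $\iint(f(x)-f(x'))^2dQ_L\ge c\gamma v$. By (6),
$$\mathcal E(f)\ge c\,\gamma\,v\,\min(1,N\rho_0v^3).$$

Positivity of $P$ gives $\mathrm{Var}(Pf)\le v-\mathcal E(f)$, and $|Pf|\le1$. So $\mathrm{Var}(P^nf)$ spends at most $C\gamma^{-1}(1+8^j/(N\rho_0))$ steps in $(2^{-j-1},2^{-j}]$. Summing over the $j\ge0$ with $2^{-j}>\varepsilon^2$ completes the proof. □

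### 7.2 Proof of Theorem 2 and Corollary 3

Write $g(v)=\int_0^\infty\!\int\mathbf 1_{\pi(x)>t}\mathbf 1_{\pi(x+v)>t}\,dx\,dt$. By Plancherel's formula, $a(\sigma)$ is a positive mixture of the functions $e^{-\sigma^2|\xi|^2/2}$. It is therefore analytic, and log-convex in $\sigma^2$. In particular,
$$a(t\sigma)\ge a(\sigma)\exp\left(-(t^2-1)\beta_a(\sigma)/2\right).\tag{7}$$

Log-concavity of $\upsilon$ in $\log\sigma$ is (F4). Since $a(\sigma)\le\min(1,\sigma^{-d}\int g)$ and $d\ge3$, the function $\upsilon$ vanishes at $0$ and at $\infty$. Its maximizers form a nonempty interval, which is a single point by analyticity.

Let $\xi=\sigma Z$ be the increment conditioned on acceptance. It has the log-concave density $g\varphi_\sigma/a(\sigma)$. Differentiating $a=\int g\varphi_\sigma$ gives $\beta_a=d-\mathrm E|\xi|^2/\sigma^2$. The maximizer is characterized by $\beta_a=2$, which is (4).

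We next show that
$$\hat\sigma^2\le C\,C_P/d .\tag{8}$$
Take $\sigma=\hat\sigma$ and $G=-\log g$, which is convex with $G(0)=0$. For $0<t<1$ we have $g(tv)\ge g(v)^t$, and so
$$t^{-2}\ge\frac{a(t\hat\sigma)}{a(\hat\sigma)}\ge\mathrm Ee^{(1-t)G(\xi)}\ge1+(1-t)\,\mathrm EG(\xi).$$
Letting $t\uparrow1$ gives $\mathrm EG(\xi)\le2$.

Splitting the integral that defines $g$ along a hyperplane orthogonal to $v$ gives
$$g(v)\le\mathrm P\left(|\langle X-\mathrm EX,v/|v|\rangle|\ge|v|/2\right)\le4C_P/|v|^2 .$$
By convexity of $G$, it follows that $|v|\le2\sqrt{eC_P}\,(1+G(v))$. Thus $\mathrm E|\xi|\le C\sqrt{C_P}$. By (F5), $\hat\sigma^2(d-2)=\mathrm E|\xi|^2\le CC_P$, which proves (8).

For $\sigma\le\hat\sigma$ we have $\beta_a(\sigma)\le2$, so (7) gives $a(C_0\sigma)\ge c\,a(\sigma)$. Theorem 1 and (8) then give $T_{\sigma,1}\asymp C_P/\upsilon(\sigma)$. For arbitrary $\sigma$, Theorem 1 gives $T_{\sigma,1}\ge cC_P/\upsilon(\hat\sigma)$. This proves Theorem 2.

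The first assertion of Corollary 3 follows from Theorem 1, with the upper bound applied at $\sigma/C_0$. The inequality $\upsilon_N\le N\upsilon_1$ is immediate. For the remaining inequality, take $t^2=1+\log N$. Then (7) gives $Na(t\hat\sigma)\ge a(\hat\sigma)$, and (8) gives $t^2\hat\sigma^2\le CC_P$. Hence $\upsilon_N\ge ct^2\upsilon(\hat\sigma)\ge ct^2\upsilon_1$. □

### 7.3 Proof of Theorem 4

Let $U=-\log p$, and regard $J=\mathrm E|\nabla U(Y)|^2=\mathrm E\Delta U(Y)$ as a function of $t=s^2$. The standard heat flow identities [2] give $k=tJ$ and $J'=-\mathrm E\|\nabla^2U(Y)\|^2$, with the Hilbert–Schmidt norm. Since $0\preceq\nabla^2U\preceq I/t$, we have $-J/t\le J'\le0$. Thus $k(\sigma)$ is nondecreasing and $k(\sigma)/\sigma^2$ is nonincreasing.

Write $k_N=k(\sigma_N)$. The variable $\log w(X,Y)$ has mean $\mathcal I(\sigma)$. By Lemma 7, its variance is at most $4k(\sigma)$.

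If $\sigma\le(1-\eta)\sigma_N$, then $\log N-\mathcal I(\sigma)\ge\eta k_N/2$, and the variance is at most $4k_N$. So $w/N\to0$ in probability, uniformly in this range, and (2) gives $a_N(\sigma)\to1$.

If $(1+\eta)\sigma_N\le\sigma\le2C_0\sigma_N$, then $\mathcal I(\sigma)-\log N\ge k_N\log(1+\eta)$, and the variance is at most $16C_0^2k_N$. So $w/N\to\infty$ in probability, again uniformly. Given $(X,Y)$, the probability of moving is at most $N/w$. Hence $a_N(\sigma)\to0$.

Finally, let $\sigma\ge2C_0\sigma_N$. With $M$ as in Section 8, Jensen's inequality, Lemma 7 and (14), all applied at $\sigma_N$, give
$$\log N=\mathrm E\log w\le2\log\mathrm E\sqrt{M(Y)}\le-\log\rho(C_0\sigma_N).$$
By (1) and the monotonicity of $\beta_\rho$,
$$a_N(\sigma)\le N\rho(\sigma)\le(C_0\sigma_N/\sigma)^{\beta_\rho(\sigma_N)} .$$
Lemma 7 gives $\beta_\rho(\sigma_N)\ge ck_N\to\infty$, which completes the proof. □

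### 7.4 Proof of Theorem 5

A union bound gives $q(x,x')\le N\pi(x)\varphi_\sigma(x-x')$. Reversibility then gives (1), as observed in [21]. For a 1-Lipschitz function $f$, (3) and (F2) imply
$$2\mathcal E(f)\le\int_0^\infty\min\left(1,\,2Na\,e^{-t/(2\sigma^2)}\right)dt\le C\sigma^2(1+\log N)\min(1,Na).$$
Apply this, after rescaling, to the test function in (5). That function also satisfies $\mathcal E(f)\le2\min(1,Na)$. Hence $\mathcal E(f)\le C(1+\log N)\upsilon_N/C_P$, and (5) gives the result. □

## 8 Concentration of the Weights

For a log-concave density $e^{-V}$, the variance of $V$ is at most $d$ (see [13]). We need a version relative to Gaussian measure, with an effective dimension in place of $d$. The proof uses Bochner's identity and the Stein kernel of Courtade, Fathi and Pananjady [12]. A related dimension parameter appears in the work of Livshyts [17] on Gaussian Brunn–Minkowski inequalities.

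**Lemma 6.** *Let $\mu(dz)=e^{-W(z)}\varphi_1(z)\,dz$ be a probability measure, where $W$ is smooth and convex with bounded Hessian. Let $m$ be its mean, and put $A=I-\mathrm{Cov}(z)$ and $\kappa=\mathrm{Tr}A+|m|^2$. Then*
$$\mathrm{Var}\,W\le\kappa,\qquad\langle v,\,m+\mathrm{Cov}(z,W)\rangle^2\le\kappa\,\langle v,Av\rangle\quad\text{for all }v\in\mathbf R^d .$$

*Proof.* The operator $\mathcal L=\Delta-\langle z+\nabla W,\nabla\rangle$ is self-adjoint in $L^2(\mu)$, with core $C_c^\infty$ and spectral gap at least 1. It can therefore be inverted on centred functions. On its domain, Bochner's identity [2] gives
$$\mathrm E\|\nabla^2u\|^2+\mathrm E|\nabla u|^2\le\mathrm E(\mathcal Lu)^2.\tag{9}$$
Let $u_v$ solve $-\mathcal Lu_v=\langle v,z-m\rangle$. Both $\mathrm E\langle\nabla u_v,v\rangle$ and $\mathrm E(\mathcal Lu_v)^2$ equal $\mathrm{Var}\langle v,z\rangle$. Hence
$$\mathrm E\|\nabla^2u_v\|^2+\mathrm E|\nabla u_v-v|^2\le\langle v,Av\rangle.\tag{10}$$

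For a vector field $\xi$ with components in $H^1(\mu)$, integration by parts gives
$$\mathrm E\langle\nabla W,\xi\rangle=\mathrm E\left[\mathrm{div}\,\xi-\langle z,\xi\rangle\right]=\sum_{i}\mathrm E\langle e_i-\nabla u_{e_i},\nabla\xi_i\rangle-\langle m,\mathrm E\xi\rangle .$$
By (10) and the Cauchy–Schwarz inequality,
$$\left(\mathrm E\langle\nabla W,\xi\rangle\right)^2\le\kappa\left(\mathrm E\|\nabla\xi\|^2+\mathrm E|\xi|^2\right).\tag{11}$$

First take $\xi=\nabla u$, where $-\mathcal Lu=W-\mathrm EW$. Then (9) and (11) give $(\mathrm{Var}\,W)^2\le\kappa\,\mathrm{Var}\,W$. Next take $\xi=\nabla u_v-v$. Since $\mathrm E\nabla W=-m$, we have $\mathrm E\langle\nabla W,\xi\rangle=\langle v,m+\mathrm{Cov}(z,W)\rangle$. The second claim now follows from (10) and (11). □

The next lemma compares the typical weights with the average $\rho(\sigma)$. Put
$$M(y)=\int w(x,y)\,\mu_y(dx)=\frac{(\pi^2*\varphi_s)(y)}{p(y)^2}.$$

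**Lemma 7.** *There is a universal $C_1$ such that, for every log-concave target and every $\sigma$,*
$$\mathrm E\frac1{M(Y)}\le\rho(\sigma),\qquad\mathrm E\sqrt{M(Y)}\le\frac{e^{C_1\beta_\rho(\sigma)}}{\sqrt{\rho(\sigma)}} .$$
*Moreover, $\mathrm{Var}\log w(X,Y)\le4k(\sigma)$ and $k(\sigma)\le C\beta_\rho(\sigma)$.*

*Proof.* Rescale so that $s=1$, and write $\varphi=\varphi_1$. Note that $\rho(\sigma)=\int(\sqrt\pi*\varphi)^2$. Hölder's inequality gives $p^3\le(\sqrt\pi*\varphi)^2(\pi^2*\varphi)$, that is, $p/M\le(\sqrt\pi*\varphi)^2$. Integrating proves the first bound.

For the other bounds, assume first that $V$ is smooth and that $\nabla^2V$ lies between two positive multiples of $I$. The functions below then have polynomial growth and the measures have Gaussian tails, which justifies the differentiations. For $t\in[1/2,2]$, define
$$U_t=-\log(\pi^{1/t}*\varphi),\qquad\Phi(t)=\log\int e^{-tU_t},\qquad\nu_t(dy)=e^{-tU_t(y)-\Phi(t)}\,dy .$$
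The function $\Phi$ is a form of Gallager's function from coding theory. It satisfies
$$\Phi(1/2)=\log\mathrm E\sqrt{M(Y)},\qquad\Phi(1)=0,\qquad\Phi(2)=\log\rho(\sigma).$$

For fixed $(t,y)$, apply Lemma 6 with $W(z)=V(y+z)/t-U_t(y)$. This defines $\mu$, $m$, $A$ and $\kappa$ as functions of $(t,y)$. We have $\nabla U_t=-m$ and $\nabla^2U_t=A$, and (F2) gives $0\prec A\preceq I$. Put $D=-\mathrm E_\mu W$. Direct differentiation gives
$$\partial_t(tU_t)=D,\qquad\partial_tD=-\frac{\mathrm{Var}_\mu W}t,\qquad\partial_tm=\frac{\mathrm{Cov}_\mu(z,W)}t,\qquad\nabla_yD=-m-\mathrm{Cov}_\mu(z,W).$$

Let $k_t=\mathrm E_{\nu_t}|m|^2$. Integration by parts gives $\mathrm E_{\nu_t}\mathrm{Tr}A=tk_t$, so $\mathrm E_{\nu_t}\kappa=(1+t)k_t$. Lemma 6 shows that $\langle A^{-1}\nabla D,\nabla D\rangle\le\kappa$. Also $\nabla|m|^2=-2Am$. The potential of $\nu_t$ has Hessian $tA$, so (F2) gives
$$\mathrm{Var}_{\nu_t}D\le\frac{1+t}t\,k_t,\qquad\mathrm{Var}_{\nu_t}|m|^2\le\frac4t\,k_t .$$
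Consequently,
$$\Phi''(t)=\mathrm{Var}_{\nu_t}D+\frac1t\,\mathrm E_{\nu_t}\mathrm{Var}_\mu W\le\frac{2(1+t)}t\,k_t .\tag{12}$$
Since $\mathrm{Cov}_\mu(z)\preceq I$, we have $|\mathrm{Cov}_\mu(z,W)|^2\le\mathrm{Var}_\mu W\le\kappa$. Therefore
$$\left|\frac{dk_t}{dt}\right|=\left|\frac2t\,\mathrm E_{\nu_t}\langle m,\mathrm{Cov}_\mu(z,W)\rangle-\mathrm{Cov}_{\nu_t}(|m|^2,D)\right|\le\frac{4\sqrt{1+t}}t\,k_t\le10k_t .\tag{13}$$

The heat equation gives $k_1=k(\sigma)$ and $2k_2=\beta_\rho(\sigma)$. By (13), $k_t\le C\beta_\rho(\sigma)$ on $[1/2,2]$. By (12), $\Phi''\le C\beta_\rho(\sigma)$ there as well. Taylor's formula at $t=1$ now gives
$$\Phi(1/2)+\tfrac12\Phi(2)\le C_1\beta_\rho(\sigma),$$
which is the second bound. At $t=1$ we have $W=-\log w$, so (12) reads $\mathrm{Var}\log w\le4k(\sigma)$.

For a general target, take $\pi_n\propto(\pi*\varphi_{1/n})\,e^{-|x|^2/n}$. These densities satisfy the extra assumptions. They converge to $\pi$ in $L^1$, and almost everywhere along a subsequence. The functions $h_n$ converge uniformly, so $\rho$ and $\beta_\rho$ converge.

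The functions $|\nabla p_n|^2/p_n$ converge pointwise. They are bounded by $\pi_n*(|\cdot|^2\varphi)$, which converges in $L^1$, so $k$ converges too. Fatou's lemma then transfers the upper bounds on $\mathrm E\sqrt M=\int\sqrt{\pi^2*\varphi}$ and on $\mathrm{Var}\log w$. For the latter, write the variance as half the mean squared difference of two independent copies. □

We now fix $C_0=e^{2C_1+2}$. Since $\beta_\rho$ is nondecreasing, $\rho(C_0\sigma)\le\rho(\sigma)\,C_0^{-\beta_\rho(\sigma)}$. Hence
$$\frac{(1+\beta_\rho(\sigma))^2\,e^{2C_1\beta_\rho(\sigma)}}{\rho(\sigma)}\le\frac1{\rho(C_0\sigma)} .\tag{14}$$

## 9 Conductance

Lemma 7 controls $M$ on most of the space. We must still show that the exceptional set cannot form a barrier. The argument follows Klartag's use of needles [15].

**Lemma 8.** *There is a universal $C_2$ such that, if $L=C_2\delta^{-3}/\rho(C_0\sigma)$ and $0<\delta\le\pi(A)\le1/2$, then*
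$$Q_L(A\times A^c)\ge c\,\pi(A)\,\frac{\sigma}{\sqrt{\sigma^2+C_P}} .$$

*Proof.* Put $\alpha=\pi(A)$, $u(y)=\mu_y(A)$ and $\bar u=u(1-u)$. The integral of $w(x,y)+w(x',y)$ over $A\times A^c$, with respect to $\mu_y\otimes\mu_y$, is at most $M(y)$. By the Cauchy–Schwarz inequality,
$$Q_L(A\times A^c)\ge\mathrm E\left[\frac{\bar u(Y)^2}{\bar u(Y)+M(Y)/L}\right].\tag{15}$$
Since $\nabla u=s^{-2}\,\mathrm{Cov}_{\mu_y}(x,\mathbf 1_A)$, (F2) gives $|\nabla u|\le1/(2s)$.

The function $p\,(u-\alpha)=((\mathbf 1_A-\alpha)\pi)*\varphi_s$ is real analytic and not identically zero, and its integral vanishes. We may therefore apply (F6) with $\psi=u-\alpha$. On a needle $I$, write $r$ for the conditional density, $D_I$ for its standard deviation and $\mathrm E_I$ for the conditional expectation. Then $\mathrm E_Iu=\alpha$. Since $p\sqrt M=\sqrt{\pi^2*\varphi_s}$ is smooth, integrable and log-concave, (F6) also shows that $r\sqrt M$ is log-concave.

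The average of $D_I^2$ is at most $\mathrm{Var}\,\vartheta(Y)\le C_P+s^2$. By Lemma 7 and Markov's inequality, needles of total probability at least $1/4$ satisfy
$$D_I^2\le4(C_P+s^2),\qquad\mathrm E_I\frac1M\le4\rho(\sigma),\qquad\mathrm E_I\sqrt M\le\frac{4e^{C_1\beta_\rho(\sigma)}}{\sqrt{\rho(\sigma)}} .$$
Fix such a needle. Let $J\subset I$ be the interval between the quantiles $\alpha/8$ and $1-\alpha/8$. By Proposition 9 and (14),
$$M\le C\alpha^{-2}/\rho(C_0\sigma)\quad\text{on }J .$$
On the set $S=J\cap\{\alpha/4\le u\le3/4\}$ we have $\bar u\ge\alpha/16$. If $C_2$ is large enough, then $M/L\le\bar u$ on $S$. By (15), it remains to prove that
$$\mathrm E_I[\bar u\,\mathbf 1_S]\ge c\,\alpha\min(1,s/D_I).\tag{16}$$

If $u\le3/4$ throughout $J$, then $\mathrm E_I[u\mathbf 1_S]\ge\alpha-\alpha/4-\alpha/4$, and (16) follows.

Otherwise, $u>3/4$ at some point of $J$. The set $\{u>2/3\}$ has conditional probability at most $3\alpha/2\le3/4$, while $J$ has probability at least $7/8$. So $u\le2/3$ at another point of $J$. By the gradient bound, $J$ contains an interval of length at least $s/6$ on which $2/3\le u\le3/4$. On this interval $\bar u\ge3/16$, and $r\ge c\alpha/D_I$ by (F5). This proves (16). □

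## 10 Discussion

For log-concave targets, the Poincaré constant and the acceptance curve together determine the order of the convergence time. The speed measure therefore remains a valid criterion without product structure, without a diffusion limit, and when the acceptance rate tends to 0. The narrow directions that invalidate the 0.234 rule also allow polynomial gains from simultaneous proposals.

The results have several limits. The universal constants produced by the proofs are very large, and the exponent of $\varepsilon$ has not been optimized. Theorem 2 shows that $\hat\sigma$ minimizes the convergence time up to a constant factor, and Theorem 4 is exact only for the speed measure. We do not treat cold starts, and Theorem 5 leaves a factor $1+\log N$. Finally, we do not decide whether $a(\hat\sigma)\le0.234$ for every log-concave target, as the closing discussion of [3] would suggest.

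## Appendix

**Proposition 9.** *Let $r$ be a log-concave probability density on an interval, and let $M>0$ be such that $r\sqrt M$ is log-concave. Suppose that $\int r\sqrt M\le A$ and $\int r/M\le B$. Then $A\sqrt B\ge1$, and between the quantiles $\alpha$ and $1-\alpha$ of $r$,*
$$\sqrt M\le C\alpha^{-1}A\left(1+\log(A\sqrt B)\right).$$

*Proof.* Jensen's inequality gives $A\sqrt B\ge1$. Let $D$ be the standard deviation of $r$, and let $S$ be the part of the interquartile range where $M\ge1/(4B)$. By Markov's inequality, $S$ has probability at least $1/4$. By (F5), its Lebesgue measure is at least $D/4$, and $r\sqrt M\ge h_0:=c/(D\sqrt B)$ on $S$.

Fix a point $t_0$ and put $x=r(t_0)\sqrt{M(t_0)}/h_0$. Choose $t_1\in S$ with $|t_1-t_0|\ge D/9$. If $x\ge2$, log-concavity between $t_0$ and $t_1$ gives
$$A\ge\frac D9\,h_0\,\frac{x-1}{\log x}.$$
Thus $x/\log x\le CA\sqrt B$, and so $x\le CA\sqrt B\,(1+\log(A\sqrt B))$. This bound also holds when $x<2$. Between the stated quantiles, (F5) gives $r(t_0)\ge c\alpha/D$, and the result follows. □
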